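# Parallel Variable Distribution for Total Least Squares Can Diverge on Typical Problems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The convergence theorem of Guo and Renaut for parallel variable distribution in total least squares assumes bounded iterates. We show that this assumption can fail for ordinary data, although the local problems and the $p$-dimensional global update are solved exactly. The blocks are disjoint, and there are fewer blocks than unknowns.

Suppose that the smallest singular value of $A$ is simple and that its right singular vector is sufficiently spread over the blocks. Then, for almost every $b$, the iterates tend to infinity from an explicit open set of starting points. For Gaussian matrices with proportional dimensions and a fixed number $p\ge17$ of equal blocks, this condition holds with probability tending to one.

We also treat consistent systems of rank $n-1$ perturbed by Gaussian noise, assuming the same condition and a regular noise-free iteration that converges, but not too fast. As the noise vanishes, the probability of divergence tends to $\vartheta/\pi$, where the angle $\vartheta$ separates the noise-free limit from the minimum norm solution. From the zero starting vector, this probability can be arbitrarily close to $1/4$.

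KEY WORDS: Total least squares, Variable distribution, Rayleigh quotient, Divergence.

AMS(MOS) subject classification: 65F20, 65F15, 90C26, 90C30

## 1. Introduction

Given $A\in R^{m\times n}$, $m>n$, and $b\in R^m$, total least squares (TLS) seeks the smallest change of $[A,b]$, in the Frobenius norm, that makes $Ax\approx b$ consistent [1, 2]. Let $\sigma_j$ and $\sigma_j'$ be the singular values of $[A,b]$ and $A$. If $\sigma_n'>\sigma_{n+1}$, the solution $x_{\rm TLS}$ is the unique minimizer of

$$\phi(x)=\frac{\|Ax-b\|^2}{1+\|x\|^2}. \tag{1.1}$$

Guo and Renaut [3] minimize (1.1) by the parallel variable distribution of Ferris and Mangasarian [4]. Each of $p$ processors solves a small TLS problem for its own block of variables, and $\phi$ is then minimized over the span of the $p$ corrections. This method, PVDTLS-$S_p$, was the most reliable in their experiments, and they propose it for large, poorly conditioned problems. Their Theorem 3.3 states that *if the iterates are bounded*, every accumulation point is stationary.

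The discussion of failure in [3] centers on saddle points, as does the later theory of descent methods [5, 6]. Hassan, Stamm and Theisen [7] recently proposed a related scheme for eigenvalue problems, with subspaces covering all coordinates, and studied its fixed points. The globally convergent TLS iteration of [8] solves a least squares problem of full size at every step. These results do not decide whether the iterates of [3] are bounded.

Suppose that $\sigma_n'$ is simple, with unit right singular vector $z$. The function $\phi$ has a valley running to infinity along $z$, in which it decreases to $(\sigma_n')^2$. It is known that gradient flows can follow this valley [9]. PVDTLS-$S_p$, however, takes global minimizers of its subproblems, and one step leaves the valley for good if the search space comes close enough to $z$. The question is therefore how quickly the iteration can turn its own search space towards $z$.

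Let $H=A^TA-(\sigma_n')^2I$, let $D$ be its block diagonal part, and let $z_i$ be the $i$th block of $z$. We assume throughout that $p\ge2$ and that every $z_i\ne0$, so that $D$ is positive definite. With $\|v\|_B^2=v^TBv$, define

$$\Lambda=\lambda_{\max}(D^{-1}H),\qquad \omega=2\Lambda\max_i\|z_i\|_D\|z_i\|_{D^{-1}}. \tag{1.2}$$

If $z$ is evenly spread, and $\Lambda$ and the condition numbers of the blocks of $D$ are moderate, then $\omega$ is of order $1/p$.

We show that in the valley the steps grow at most like $\|x\|^{\omega+o(1)}$, whereas escape requires a step comparable to $\|x\|$. For $\omega<1$ and $n>p$ this gives divergence from an open set (Theorem 3.5). Under further assumptions on a noise-free run, it gives the exact limiting probability of divergence for noisy collinear data (Theorem 4.2). The proofs adapt to the Rayleigh quotient the two-step orthogonality argument that Akaike [10] and Forsythe [11] used for gradient methods on quadratics.

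Section 2 states the algorithm and some exact identities. Section 3 proves divergence, and Section 4 treats nearly rank deficient problems. Section 5 verifies the hypotheses for two families of examples, and Section 6 concludes.

## 2. Algorithm

### 2.1. Development

Let $R^n=V_1\oplus\dots\oplus V_p$ be a decomposition into coordinate blocks without overlap. A block $v_i$ of a vector is regarded as an element of $V_i$. We work in exact arithmetic and omit the stopping test.

**Algorithm 1.** (PVDTLS-$S_p$, [3]) Given $x=x^{(k)}$:

1. **Parallelization:** for each $i$, find $d_i\in V_i$ minimizing $\phi(x+d_i)$.
2. **Synchronization:** find $\Delta\in S=\operatorname{span}(d_1,\dots,d_p)$ minimizing $\phi(x+\Delta)$, and set $x^{(k+1)}=x+\Delta$.

Write $d=\sum_i d_i$ and $Z=\operatorname{span}(z_1,\dots,z_p)$. A prime on a quantity depending on $x$ denotes its value at the next iterate. The subscript $i$ refers to blocks, and the subscripts $0,j,k$ refer to iterations.

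Put $\lambda=(\sigma_n')^2$ and $g=A^Tb$, and orient $z$ so that $a=-z^Tg\ge0$. Set

$$\bar x=H^+g,\qquad \bar\beta=1+\|\bar x\|^2,\qquad c=\|b\|^2-\lambda-g^TH^+g.$$

Every $x$ can be written as $x=\bar x+Lz+w$ with $w\perp z$. With $\beta=R^2=1+\|x\|^2$ and $\nu=x/\beta$, we have

$$\theta:=\phi-\lambda=\frac{\|w\|_H^2+2aL+c}{\beta},\qquad r:=\frac\beta2\nabla\phi=Hw+az-\theta x. \tag{2.1}$$

If $a>0$, then $\theta$ takes negative values, so $\sigma_n'>\sigma_{n+1}$. Expanding (1.1) gives

$$\beta(x+s)\,\bigl(\theta(x+s)-\theta\bigr)=2r^Ts+s^T(H-\theta I)s. \tag{2.2}$$

### 2.2. Global Update

**Lemma 2.1.** *Let $H-\theta I$ be positive definite on a subspace $U$. Then $\phi$ has a unique minimizer $x'=x+\Delta$ on $x+U$, and $r'\perp U$. With $\delta=\beta(\theta-\theta')$ and $\hat\delta=\beta'(\theta-\theta')$,*

$$r'=r+(H-\theta'I)\Delta+\delta\nu, \tag{2.3}$$

$$\delta=\Delta^T(H-\theta'I)\Delta,\qquad -r^T\Delta=\delta(1+\nu^T\Delta), \tag{2.4}$$

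$$\hat\delta+\Delta^T(H-\theta I)\Delta=-2r^T\Delta. \tag{2.5}$$

**Proof:** By (2.2), the sublevel set through $x$ in $x+U$ is compact. Hence a minimizer exists, with $r'\perp U$ and $\theta'\le\theta$. Applying (2.2) at $x'$ proves uniqueness and, for $s=-\Delta$, the first part of (2.4). Equation (2.3) follows from (2.1), and multiplying it by $\Delta^T$ completes (2.4). Finally, (2.5) is (2.2) for $s=\Delta$. □

We reserve $\delta$ and $\hat\delta$ for $U=S$. For $U=V_i$ we write $\theta_i=\theta(x+d_i)$ and $\delta_i=\beta(\theta-\theta_i)\le\delta$.

**Lemma 2.2.** *Suppose that Lemma 2.1 applies to the global update at $x$ and to the local problems at $x$ and $x'$. Then*

$$r_i=-(D-\theta_iI)d_i-\delta_i\nu_i, \tag{2.6}$$

$$d_i^T(D-\theta_i'I)d_i'=-\delta_i'\,\nu'^Td_i, \tag{2.7}$$

$$r^Td_i'=\delta_i'\,\nu'^Td_i-\delta_i\,\nu^Td_i'+(\theta_i-\theta_i')\,d_i^Td_i'. \tag{2.8}$$

*If $\Delta'$ is the next step and $\Sigma=\Delta+\Delta'$, then*

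$$\hat\delta'-\hat\delta\le\theta'\|\Sigma\|^2-2\delta\,\nu^T\Sigma-2r^T\Delta'-\|\Sigma\|_H^2. \tag{2.9}$$

**Proof:** Equation (2.6) is block $i$ of (2.3) for $U=V_i$. Applied at $x'$ and combined with $d_i^Tr'=0$, it gives (2.7). Together these give (2.8).

By (2.3)–(2.5),

$$\Sigma^T(H-\theta'I)\Sigma=\delta-\hat\delta'-2r^T\Delta'-2\delta\,\nu^T\Delta'.$$

Also $\hat\delta\ge\delta+2\delta\,\nu^T\Delta$, because $\beta'\ge\beta+2x^T\Delta$. This proves (2.9). □

**Remark 2.1.** If $\theta<0$ at some iterate, the iteration converges to $x_{\rm TLS}$. Indeed, $H-\theta I$ is then positive definite, so all later steps are unique and the iterates are bounded. Their accumulation points are stationary by [3, Theorem 3.3]. By interlacing, $x_{\rm TLS}$ is the only stationary point with $\phi<\lambda$.

## 3. Divergence analysis

In this section $a>0$. On the line $w=0$, the function $\theta$ equals

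$$h(L)=\frac{2a(L-L_c)}{\bar\beta+L^2},\qquad L_c=-\frac{c}{2a}.$$

Its critical points are $L_\pm=L_c\pm(L_c^2+\bar\beta)^{1/2}$, with $L_-<0<L_+$. It increases on $[L_-,L_+]$ and decreases to zero on $[L_+,\infty)$.

Fix $0<\mu\le1/4$, and let $J$ be the set of $L$ at distance at least $\mu$ from both $L_-$ and $L_+$. Unless stated otherwise, constants $C$ and $O(\cdot)$ depend only on $n$, $\mu$ and a bound $\Gamma$ for

$$\|H\|,\quad\|H^+\|,\quad\|D^{-1}\|,\quad\|\bar x\|,\quad|c|/a.$$

They do not depend on $a$ itself, which will matter in Section 4.

### 3.1. Estimates for Consecutive Steps

**Lemma 3.1.** *If $e=|\theta|+\|r\|/R$ is small, the local problems have unique solutions, and*

$$Dd_i=-r_i+O(e\|r_i\|),\qquad \delta_i=(1+O(e))\|d_i\|_D^2. \tag{3.1}$$

*Suppose also that Lemma 2.1 applies to $S$, that $\|\Delta\|\le R/2$, and that $e'$ is small. Then, for all $s\in S'$,*

$$\|r\|^2\le C\delta,\qquad |d_i^TDd_i'|\le Ce'\|d_i\|\|d_i'\|,\qquad |r^Ts|\le C\,\frac{\delta+\|r'\|^2}{R}\,\|s\|. \tag{3.2}$$

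**Proof:** Lemma 2.1 applies to $V_i$, and (2.5) gives $\|d_i\|\le C\|r_i\|$ and $\delta_i\le C\|r_i\|^2$. Thus $\theta_i=O(e)$. Since $\|\nu\|\le1/R$, (2.6) and (2.4) give (3.1).

The first bound in (3.2) follows from $\delta_i\le\delta$, and the second from (2.7). The third follows from (2.8), since the blocks are orthogonal and

$$0\le\theta_i-\theta_i'\le\delta/\beta+\delta_i'/\beta'.\qquad\square$$

Call $x$ *$\eta$-admissible* if

$$\|w\|^2+a^2\le\eta aR\qquad\text{and}\qquad a\|s\|^2\le\eta R\|s\|_H^2\quad\text{for all }s\in S. \tag{3.3}$$

The first condition places $x$ in the valley, and the second keeps $S$ away from $z$.

For small $\eta$, the first condition alone gives $\|w\|+a\le2\eta R$ and $\beta=(1+O(\eta))(\bar\beta+L^2)$. By (2.1),

$$\theta=h(L)+O(\eta a/R)=O(a/R),\qquad r=Hw+O(a), \tag{3.4}$$

$$z^Tr=-a\,\frac{(L-L_+)(L-L_-)}{\bar\beta+L^2}+O(\eta a). \tag{3.5}$$

In particular $e=O(\eta)$, so $S$ is well defined. We measure the size of a step by

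$$\tau=\delta/(aR).$$

**Lemma 3.2.** *Let $x$ be $\eta$-admissible, with $\eta$ small.*

1. *The step is unique, $\tau\le C\eta$ and $\|\Delta\|\le C\eta R$. Both $\hat\delta$ and $\|\Delta\|_H^2$ equal $(1+O(\eta))\delta$.*
2. *If $L\in J$, then $x$ and $x'$ are both $C\tau$-admissible, and*

$$\hat\delta'-\hat\delta\le C\tau\delta-\|\Sigma\|_H^2. \tag{3.6}$$

**Proof:**

1. For $s\in S$, (3.3) and (3.4) give

$$|\theta|\|s\|^2\le C\eta\|s\|_H^2,\qquad |r^Ts|\le C(\eta aR)^{1/2}\|s\|_H.$$

So Lemma 2.1 applies, and (2.5) yields $\hat\delta+\|\Delta\|_H^2\le C\eta aR$. By (3.3), $\|\Delta\|\le C\eta R$. It follows that $\beta'/\beta=1+O(\eta)$ and $\theta'=O(a/R)$. Now (2.4) gives the remaining assertions.

2. By (3.5), $|z^Tr|\ge a/C$. Hence (3.4) and (3.2) give

$$\|w\|+a\le C\|r\|\le C\sqrt\delta.$$

By (2.3), $r'=r+H\Delta+O(\eta a)$. Therefore $|z^Tr'|\ge a/C$ and $\|r'\|+\|w'\|\le C\sqrt\delta$. This proves the first condition of (3.3) at $x$ and $x'$, with $C\tau$ in place of $\eta$.

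For the second condition, take $v=r'$ if $s\in S$, and $v=r$ if $s\in S'$. In both cases $|v^Ts|\le C\tau a\|s\|$, by $r'\perp S$ or by (3.2). Splitting $s$ along $z$ and $z^\perp$, we obtain

$$a\|s\|\le a|z^Ts|+Ca\|s\|_H\le C\tau a\|s\|+C\sqrt\delta\,\|s\|_H.$$

Since $\tau$ is small, $a\|s\|^2\le C\tau R\|s\|_H^2$, as required.

Part 1 now applies at both points with $\eta=C\tau$. It gives

$$\|\Delta\|+\|\Delta'\|\le C\tau R,\quad \delta'\le C\delta,\quad r'=r+H\Delta+O(\tau a),\quad r^T\Delta'=O(\tau\delta). \tag{3.7}$$

Substitution in (2.9) proves (3.6). □

Estimate (3.6) suffices on bounded parts of the valley. Towards infinity, the constant in it decides the outcome.

**Lemma 3.3.** *For every $\kappa>0$ there are $\tau_*,L_*,K_*>0$ with the following property. If $x$ is as in Lemma 3.2, $\tau\le\tau_*$, $L\ge L_*$ and $\delta\ge K_*a^2$, then*

$$\frac{\hat\delta'}{\hat\delta}\le\Bigl(\frac{L''}{L'}\Bigr)^{\omega}\Bigl(\frac{\theta}{\theta'}\Bigr)^{\kappa}. \tag{3.8}$$

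**Proof:** Here $o(1)$ tends to zero uniformly as $\tau$, $1/L$ and $a^2/\delta$ tend to zero. By (3.4) and (3.5),

$$\theta,\ \theta'=(2+o(1))\frac aL,\qquad z^Tr=-(1+o(1))a,\qquad \nu,\ \nu'=\frac{z+o(1)}L.$$

Put $\ell=z^T\Delta$ and $\ell'=z^T\Delta'$. Both are $O(\tau L)$, and

$$\log(\theta/\theta')=(\tfrac12+o(1))\tau,\qquad \log(L''/L')=\ell'/L+o(\tau).$$

It is therefore enough to prove

$$\hat\delta'-\hat\delta\le\omega\delta\,\ell'/L+o(\tau\delta). \tag{3.9}$$

This follows from (3.6) if $\|\Sigma\|_H^2$ exceeds a large fixed multiple of $\tau\delta$. We may thus assume that $\|\Sigma\|_H^2\le C\tau\delta$.

*The lengths of the two steps.* The components of $\Delta$ and $\Delta'$ orthogonal to $z$ are $O(\sqrt\delta)=o(\tau L)$. By (2.4) and (3.7), $r^T\Sigma=-(1+o(1))\delta$. On the other hand,

$$r^T\Sigma=(z^Tr)(\ell+\ell')+O(\|r\|\|\Sigma\|_H),$$

and the last term is $o(\delta)$. Hence $\ell+\ell'=(1+o(1))\tau L$. The terms $\theta'\|\Sigma\|^2$ and $2\delta\,\nu^T\Sigma$ in (2.9) then both equal $(2+o(1))\tau\delta$, so they cancel up to $o(\tau\delta)$.

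The middle bound in (3.2) gives $\Delta^TD\Delta'=o(\tau^2L^2)$, and so $\ell\ell'=o(\tau^2L^2)$. Together with the value of $\ell+\ell'$, this implies

$$|\ell'|=\ell'+o(\tau L). \tag{3.10}$$

*The term $r^T\Delta'$.* Write $\Delta'=\sum_i\gamma_id_i'$. We have

$$\nu'-\nu=o(1/L),\qquad \theta_i-\theta_i'=O(\delta/L^2),\qquad \|d_i\|=o(L).$$

Thus (2.8) gives

$$r^T\Delta'=\sum_i\gamma_i\,\nu_i^T(\delta_i'd_i-\delta_id_i')+o(\tau\delta).$$

By (3.1) and (3.2),

$$\|\delta_i'd_i-\delta_id_i'\|_D^2=(1+o(1))\,\delta_i\delta_i'(\delta_i+\delta_i').$$

The $i$th term of the sum therefore has modulus at most

$$(1+o(1))\,\|\nu_i\|_{D^{-1}}\|\Delta_i'\|_D\,(\delta_i+\delta_i').$$

Since $\Delta_i'=\ell'z_i+o(\tau L)$, definition (1.2) yields

$$2|r^T\Delta'|\le\frac{\omega|\ell'|}{\Lambda L}\sum_i(\delta_i+\delta_i')+o(\tau\delta).$$

Finally, $D(d-d')=H\Delta+o(\sqrt\delta)$ by (3.1) and (3.7). Hence

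$$\sum_i(\delta_i+\delta_i')=\|d-d'\|_D^2+o(\delta)=\|H\Delta\|_{D^{-1}}^2+o(\delta)\le\Lambda\delta+o(\delta).$$

With (3.10) and (2.9), this proves (3.9). □

### 3.2. Divergence Proof

**Proposition 3.4.** *Let $\kappa>0$. There are $\eta_*>0$ and $C$, depending only on $n,\mu,\Gamma,\kappa$, such that the following hold for every $\eta_*$-admissible $x^{(0)}$.*

1. *If $L_0\le L_+-2\mu$, the iteration is uniquely defined and converges to $x_{\rm TLS}$.*
2. *If $L_0\ge L_++2\mu$ and $\omega+\kappa<1$, it is uniquely defined, $L_k\to+\infty$, and*

$$\frac{a}{CR_k}\le\theta_k\le\frac{Ca}{R_k},\qquad \frac{\|w_k\|^2+a^2}{C}\le\delta_k\le C\delta_0\Bigl(\frac{R_k}{R_0}\Bigr)^{\omega+\kappa}. \tag{3.11}$$

**Proof:** Take $\tau_*,L_*,K_*$ from Lemma 3.3, and decrease $\tau_*$ as needed below. The number $\eta_*$ is chosen last. We show by induction that $L_j\in J$ and $\tau_j\le\tau_*$ for as long as $\theta_j\ge0$. Whenever this holds, Lemma 3.2 makes the next iterate $C\tau_*$-admissible.

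First, no iterate can enter the interval $|L-L_+|<\mu$. Indeed,

$$h(L_+\pm\mu)-h(L_+\pm2\mu)\ge a/C.$$

A step changes $L$ by at most $C\tau_*R$, so it cannot jump past $L_+$. An iterate entering the interval would therefore have $\theta>\theta_0$ by (3.4), contrary to descent.

1. While $\theta_j\ge0$, (3.4) gives $L_j\ge L_c-1/2$. Hence $L_j\in J$ and $R_j\le C$. Since

$$\tau_j=R_j(\theta_j-\theta_{j+1})/a,$$

the sum of the $\tau_j$ is at most $C$. By (3.6), $\hat\delta_j\le C\hat\delta_0$. Thus $\tau_j\le C\eta_*$, which closes the induction for small $\eta_*$. Each step lowers $\theta$ by at least $a^2/C$. So $\theta$ becomes negative, and Remark 2.1 applies.

2. On $[L_++\mu,\infty)$, (3.4) gives the first pair of bounds in (3.11). Since $\theta$ decreases, $R_j\le CR_k$ for $j\le k$. The lower bound on $\delta_k$ was obtained in the proof of Lemma 3.2.

Choose $C_1$ so that $\theta_j\le a/C_1$ forces $L_j\ge L_*$. Let $k_*$ be the first index with $\theta_{k_*}\le a/C_1$. Before this index $R_j\le C$, so the argument of part 1 gives $\hat\delta_j\le C\hat\delta_0$ for $j\le k_*$.

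Now let $k>k_*$, and assume the induction hypothesis up to $k-1$. Let $j$ be the last index in $[k_*,k-1]$ with $\delta_j<K_*a^2$, or let $j=k_*$ if there is none. In either case $\hat\delta_{j+1}\le C\delta_0$, because $a^2\le C\delta_0$. Multiplying (3.8) over the indices $j+1,\dots,k-1$ gives

$$\hat\delta_k\le C\delta_0\Bigl(\frac{L_{k+1}}{L_{j+2}}\Bigr)^{\omega}\Bigl(\frac{\theta_{j+1}}{\theta_k}\Bigr)^{\kappa}\le C\delta_0\Bigl(\frac{R_k}{R_0}\Bigr)^{\omega+\kappa}.$$

Consequently

$$\tau_k\le C\tau_0(R_k/R_0)^{\omega+\kappa-1}\le C\eta_*,$$

which closes the induction. Finally, $\theta_k-\theta_{k+1}=\delta_k/R_k^2\ge\theta_k^2/C$. Hence $\theta_k\to0$ and $L_k\to\infty$. □

**Theorem 3.5.** *Suppose that $n>p$, that $\sigma_n'$ is simple with every $z_i\ne0$, and that $\omega<1$. Let $z^TA^Tb\ne0$, and orient $z$ so that this number is negative. Then there is a $K$ such that Algorithm 1 is uniquely defined from every point of*

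$$\mathcal T=\{Lz+v:\ v\perp z,\ \ L>K,\ \ \|v\|^2<L/K,\ \ \operatorname{dist}(D^{-1}Hv,Z)>K\}.$$

*The set $\mathcal T$ is open and has infinite volume. For every $x^{(0)}\in\mathcal T$:*

1. *$x^{(k)}/\|x^{(k)}\|\to z$, and $\phi(x^{(k)})$ decreases to $(\sigma_n')^2>\phi(x_{\rm TLS})$.*
2. *For every $\omega'\in(\omega,1)$ there is a $C$, depending also on the problem and on $x^{(0)}$, such that*

$$k/C\le\|x^{(k)}\|\le Ck^{1/(1-\omega')}\qquad(k\ge1).$$

3. *For every sufficiently large $k$, the iteration restarted from $-x^{(k)}$ converges to $x_{\rm TLS}$.*

**Proof:** Constants may now depend on $A$ and $b$. The map $D^{-1}H$ sends $z^\perp$ bijectively onto $(Dz)^\perp$. This space meets $Z$ in dimension $p-1<n-1$. Hence the open set $\mathcal T$ has infinite volume.

Take $\kappa=(1-\omega)/2$, and let $x=Lz+v\in\mathcal T$. For large $K$ we have $L\ge L_++2\mu$, and the first condition of (3.3) holds with $\eta=\eta_*$. By (3.1) and (3.4),

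$$d=-D^{-1}Hv+O(1),\qquad \|d\|\le C(L/K)^{1/2}.$$

If the second condition failed, $S$ would contain a vector $z+O((\eta_*L)^{-1/2})$. Its $i$th block is a multiple of $d_i$, and $z_i\ne0$. Therefore

$$\operatorname{dist}(d,Z)\le C\|d\|(\eta_*L)^{-1/2}\le1$$

for large $K$. This contradicts $\operatorname{dist}(D^{-1}Hv,Z)>K$. Proposition 3.4 thus applies, and it proves statement 1.

By (3.11), $\tau_k\to0$. We may therefore apply the proposition again from a late iterate, with $\kappa=\omega'-\omega$. The increments of $1/\theta_k$ are comparable to $\delta_k/a^2$, so they lie between $1/C$ and $C\theta_k^{-\omega'}$. This proves statement 2.

For statement 3, (2.1) and (3.11) give

$$\beta\,\theta(-x^{(k)})=-2aL_k+O(1+\|w_k\|^2)<0$$

for large $k$. Remark 2.1 completes the proof. □

Theorem 3.5 does not require the TLS problem to be ill conditioned, and it includes consistent systems. The stopping test of [3], which checks the relative decrease of $\phi$, ends every such run at a point with $\phi>(\sigma_n')^2$.

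## 4. Nearly Rank Deficient Problems

We now fix the starting point and ask how likely divergence is. Let $A_0$ have rank $n-1$, with a unit null vector $z_0$ that has no zero block, and let $b_0\in\operatorname{range}(A_0)$. The solutions of $A_0x=b_0$ form a line through $\bar x_0=A_0^+b_0$. The observed data are

$$[A,b]=[A_0,b_0]+\varepsilon G, \tag{4.1}$$

where $G$ has independent standard normal entries.

Write $Q(x)=\|w\|_H^2$. With $H$, $D$, $\Lambda$ and $Z$ formed from $A_0$, define

$$\rho_0=1-\frac1\Lambda\min\Bigl\{\frac{\|Hw\|_{D^{-1}}^2}{\|w\|_H^2}:\ 0\ne w\perp z_0,\ \ D^{-1}Hw\in Z\Bigr\}\in[0,1).$$

The next lemma shows that a run converging more slowly than $\rho_0$ reaches the valley without taking a long step.

**Lemma 4.1.** *Fix $\rho_1>\rho_0$ and $\Gamma$. There are positive constants $C,K,\varrho$ with the following property. Let $(A,b)$ be sufficiently close to $(A_0,b_0)$, with $a>0$ and $|c|\le\Gamma a$. Suppose that*

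$$|L|\le\Gamma,\qquad Ka\le\|w\|\le\varrho,\qquad \min\{Q(x'),\,Q(x+d/\Lambda)\}\ge\rho_1Q(x).$$

*Then the iteration from $x$ reaches, by uniquely defined steps, a $Ca$-admissible point within distance $C\|w\|$ of $x$.*

**Proof:** Put $\xi=\|w\|+a/\|w\|$ and $\rho_2=(\rho_0+\rho_1)/2$. For small $\xi$ and bounded $L$, (2.1) and (3.1) give

$$\theta=O(\xi\|w\|),\qquad r=Hw+O(\xi\|w\|),\qquad d=-D^{-1}Hw+O(\xi\|w\|).$$

Since $H\preceq\Lambda D$, it follows that

$$Q(x+d/\Lambda)\le Q-\Lambda^{-1}\|Hw\|_{D^{-1}}^2+O(\xi Q). \tag{4.2}$$

*(a) If $Q(x+d/\Lambda)\ge\rho_2Q$, then $\|s\|\le C\|s\|_H$ on $S$.*

Otherwise there is a sequence of problems tending to $(A_0,b_0)$, and of points with $\xi\to0$, along which unit vectors of $S$ tend to $z_0$. No block of $z_0$ vanishes, so $\operatorname{dist}(d/\|d\|,Z)\to0$. Then (4.2) gives $\rho_2\le\rho_0$, a contradiction.

*(b) If $\|s\|\le C\|s\|_H$ on $S$, the step is unique, $\|\Delta\|\le C\|w\|$, $\delta\le CQ$ and $Q'\le(1-1/C)Q$.*

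The first three assertions follow from Lemma 2.1. For $\|s\|\le C\|w\|$, (2.2) gives

$$\beta\,\bigl(\theta(x+s)-\theta\bigr)=Q(x+s)-Q+O(\xi Q).$$

Comparing $\Delta$ with $d/\Lambda$ and using (4.2) proves the last assertion.

*(c) If in addition $Q'\ge\rho_2Q$, then*

$$\frac{Q(x'+s)}{Q'}\ge\frac{Q'}{Q}-O(\xi)\qquad\text{for all }s\in S'\text{ with }\|s\|=O(\|w\|).$$

Indeed, $r'^T\Delta=0$ gives $w^THw'=Q'+O(\xi Q)$, and (3.2) gives $w^THs=O(\xi Q)$. The Cauchy–Schwarz inequality for $w^TH(w'+s)$ proves the claim.

Now apply (c) with $s=d'/\Lambda$, then (a) and (b) at $x'$, and then (c) with $s=\Delta'$. The two ratios in the hypothesis pass to the next iterate with a loss of at most $C\xi$.

While $\|w_k\|\ge Ka$, the geometric decay in (b) gives

$$\sum_k\xi_k\le C(\varrho+1/K),\qquad \sum_k\|\Delta_k\|\le C\|w\|.$$

These constants do not depend on $K$ or $\varrho$. For small $\varrho$ and large $K$, the ratios therefore stay above $\rho_2$ and $L$ stays bounded.

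At the first iterate with $\|w_k\|<Ka$, we still have $\xi_k\le C\xi_{k-1}$, since $Q_k\ge\rho_2Q_{k-1}$. So (a) applies there, and both conditions of (3.3) hold with $\eta=Ca$. □

**Theorem 4.2.** *Let $A_0,b_0$ be as above, with $\omega(A_0)<1$, and fix $x^{(0)}$. Suppose that for the noise-free data $(A_0,b_0)$:*

1. *every subproblem of Algorithm 1 has a unique solution, and no $d_i$ vanishes;*
2. *the iterates converge to a solution $x^\infty$ of $A_0x=b_0$;*
3. *$\limsup_k\phi(x^{(k+1)})/\phi(x^{(k)})>\rho_0$.*

*Put*

$$\vartheta=\arctan\frac{\|x^\infty-\bar x_0\|}{\sqrt{1+\|\bar x_0\|^2}}.$$

*Then, for the data (4.1) and the same starting point,*

$$\lim_{\varepsilon\to0}\Pr\bigl(\|x^{(k)}\|\to\infty\bigr)=\frac\vartheta\pi,\qquad \lim_{\varepsilon\to0}\Pr\bigl(x^{(k)}\to x_{\rm TLS}\bigr)=1-\frac\vartheta\pi.$$

**Proof:** Orient $z_0$ so that $z_0^Tx^\infty\ge0$, and put $\bar\beta_0=1+\|\bar x_0\|^2$. The vectors

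$$y_1=(z_0,0),\qquad y_2=\bar\beta_0^{-1/2}(\bar x_0,-1)$$

form an orthonormal basis of the kernel of $[A_0,b_0]$. Let $P$ be the orthogonal projector onto $\operatorname{range}(A_0)^\perp$, and let $W$ be the Gram matrix of $PGy_1$ and $PGy_2$.

The law of $W$ is rotation invariant. Its dominant eigenvector is therefore $(\sin\psi,\cos\psi)$, with $\psi$ uniform on $(-\pi/2,\pi/2)$. The sign of $\psi$ is that of $W_{12}$. Fix $G$ with $W_{12}\ne0$ and $\psi\ne\vartheta$, which excludes a null set.

*Location of $L_+$.* For the moment orient $z$ near $z_0$, and allow $a$ to have either sign. Then $z=z_0+O(\varepsilon)$ and $\bar x=\bar x_0+O(\varepsilon)$.

Let $y$ be $(z,0)$, or $(\bar x+Lz,-1)$ with $L$ fixed, and put $v=[A,b]y=O(\varepsilon)$. In these two cases $A^Tv$ equals $\lambda z$ and $az+\lambda(\bar x+Lz)$, respectively. We have $\lambda=\|Az\|^2=O(\varepsilon^2)$ and, in the second case, $a+\lambda L=(Az)^Tv=O(\varepsilon^2)$. Hence $A_0^Tv=O(\varepsilon^2)$, and

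$$v=Pv+O(\varepsilon^2)=\varepsilon PGy+O(\varepsilon^2).$$

By (2.1),

$$\varepsilon^{-2}\lambda\to W_{11},\qquad \varepsilon^{-2}a\to\bar\beta_0^{1/2}W_{12},\qquad \varepsilon^{-2}c\to\bar\beta_0(W_{22}-W_{11}).$$

Thus one bound $\Gamma$ serves for all small $\varepsilon$. Moreover, $\varepsilon^{-2}(\lambda+h(L))$ tends to the Rayleigh quotient of $W$ at $(L,\bar\beta_0^{1/2})$.

Now reorient $z$ so that $a>0$. Then

$$L_+\to\bar\beta_0^{1/2}|\tan\psi|,\qquad z^Tx^\infty\to\bar\beta_0^{1/2}\operatorname{sign}(\psi)\tan\vartheta.$$

These limits differ, and the second is the larger exactly when $0<\psi<\vartheta$. Choose $\mu\le1/4$ so that they differ by more than $4\mu$.

*Arrival in the valley.* In the noise-free run, $\phi=Q/\beta$, the sequence $\beta_k$ converges, and $\phi(x+d/\Lambda)\ge\phi(x')$. By assumption 3, there is a $\rho_1>\rho_0$ such that both ratio inequalities of Lemma 4.1 hold strictly at arbitrarily late iterates. Fix one such iterate $x^{(k)}$ with

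$$\|w_k\|<\varrho,\qquad C\|w_k\|+\|x^{(k)}-x^\infty\|<\mu.$$

Each subproblem is a Rayleigh–Ritz problem for $[A,b]^T[A,b]$. Unique solvability means that its smallest Ritz value is simple and that the Ritz vector has a nonzero last entry. Since no $d_i$ vanishes, the first $k+1$ steps depend continuously on the data.

Lemma 4.1 therefore applies to the noisy run for all small $\varepsilon$. It produces an $O(\varepsilon^2)$-admissible point within distance $\mu$ of $x^\infty$. Also $\omega(A)\to\omega(A_0)<1$.

By Proposition 3.4, for all small $\varepsilon$ the iteration diverges if $0<\psi<\vartheta$, and converges to $x_{\rm TLS}$ otherwise. Dominated convergence completes the proof. □

## 5. Examples

### 5.1. Gaussian Matrices

**Corollary 5.1.** *Fix $p\ge17$ and take blocks of equal size. Let $A$ have independent standard normal entries, with $n\to\infty$ and $n/m\to y\in(0,1]$. With probability tending to one, Theorem 3.5 applies to every $b$ outside a hyperplane.*

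**Proof:** The extreme singular values of $A/\sqrt m$ tend in probability to $1\pm\sqrt y$ [12, 13]. The lower limit for $y=1$ follows by deleting columns. The same statement holds for each block of columns, with $y/p$ in place of $y$.

Put $s=\sqrt y$ and $t=p^{-1/2}$. Then $\|H\|/m\to4s$, and the extreme eigenvalues of $D/m$ tend to

$$h_\pm=(1\pm st)^2-(1-s)^2=s(1\pm t)(2-s\pm st).$$

Here $h_-\ge s(1-t)^2$ and $h_+/h_-\le(1+t)^2/(1-t)^2$.

Almost surely $\sigma_n'$ is simple. By rotation invariance, $z$ is uniform on the sphere up to sign, so $\|z_i\|^2\to1/p$. The Kantorovich inequality gives

$$\|z_i\|_D\|z_i\|_{D^{-1}}\le\frac{h_++h_-}{2p\sqrt{h_+h_-}}+o(1)\le\frac{p+1}{p(p-1)}+o(1).$$

Hence

$$\omega\le\frac{8(p+1)}{(p-1)(\sqrt p-1)^2}+o(1).$$

The fraction decreases with $p$ and is less than $0.93$ at $p=17$. □

### 5.2. The Zero Starting Vector

The tests in [3] start from $x^{(0)}=0$. This choice does not prevent divergence.

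**Corollary 5.2.** *Let $p\ge4$ be even, $n=2p$, $m>n$ and $\pi_0<1/4$. There are $A_0,b_0$ such that Theorem 4.2 applies with $x^{(0)}=0$ and gives $\vartheta/\pi>\pi_0$.*

**Proof:** Let $e_i,f_i$ be the coordinate vectors of $V_i$. Label half of the blocks $+$ and the others $-$. Put $z_0=p^{-1/2}\sum_ie_i$, and take

$$A_0^TA_0=\sum_i\bigl(e_ie_i^T+t_\pm f_if_i^T\bigr)-z_0z_0^T,\qquad \bar x_0=\sum_i(\pm\alpha e_i+v_\pm f_i),$$

with $b_0=A_0\bar x_0$. For all $t_\pm>0$, direct calculation gives

$$\Lambda=\frac p{p-1},\qquad \omega=\frac2{p-1}<1,\qquad \rho_0=0.$$

*The first step.* Fix $0<\kappa<1$ and a large $\alpha$, and let $q_\pm$ be close to $1\pm\kappa$. Let $u$ be the positive solution of

$$1-\frac1p-u=p\alpha^2+\frac p2(q_++q_-)-\frac{\alpha^2+1}{u}. \tag{5.1}$$

Then $u\to1/p$ as $\alpha\to\infty$. Denote the left side of (5.1) by $\theta_*$, and set

$$t_\pm=\frac{\theta_*}{1-q_\pm u},\qquad v_\pm=\sqrt{q_\pm/t_\pm}.$$

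The matrix $D-\theta_*I$ is positive definite. Equation (5.1) says that the minimum of

$$\|A_0s-b_0\|^2-\theta_*(1+\|s\|^2)$$

over each $V_i$ is zero. The local solutions from zero are therefore

$$d_i=(D-\theta_*I)^{-1}g_i=\frac{\pm q_\pm\alpha e_i+v_\pm f_i}{q_\pm u}.$$

Their span meets the solution line exactly when $q_++q_-=2$. For $q_\pm=1\pm\kappa$, it meets the line only at

$$x^*=\bar x_0+\kappa\alpha\sqrt p\,z_0.$$

Keep $q_+=1+\kappa$ and perturb $q_-$ slightly. By continuity, $x^{(1)}$ is unique and as close to $x^*$ as we wish, but it is not on the line.

*The later steps.* Unique minimizers inherit the symmetry among equally labeled blocks. We may therefore write

$$Hw=\sum_i(\pm\varphi e_i+\varphi_\pm f_i),\qquad \zeta_\pm=\Lambda t_\pm\varphi^2/\varphi_\pm^2.$$

At $x^{(1)}$, the residual is orthogonal to the first corrections. Hence $\zeta_\pm$ is close to $\Lambda/(q_\pm\alpha^2)$.

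For the quadratic $Q$, the conditions $r'\perp d_i$ show that one step maps

$$(\varphi,\varphi_\pm)\mapsto\chi\,(\varphi,-\zeta_\pm\varphi_\pm),\qquad \chi=\frac{1-\Lambda}{1+\Lambda(\zeta_++\zeta_-)/2}\in(-1,0).$$

In particular, $\zeta_\pm\mapsto1/\zeta_\pm$.

While $(\zeta_+,\zeta_-)$ stays in a compact subset of $(0,\infty)^2$, every $\|d_i\|$ is comparable to $\|w\|$, and $H$ is uniformly positive definite on $S$. By Lemmas 2.1 and 3.1, the step for $\phi$ is then unique and differs from the step for $Q$ by $O(\|w\|^2)$. Two steps thus change $\zeta_\pm$ by $O(\|w\|)$, and they multiply $\|w\|$ by a factor bounded away from $0$ and $1$.

These changes are summable, so $(\zeta_+,\zeta_-)$ remains in such a compact set when $x^{(1)}$ is close to $x^*$. Assumptions 1–3 of Theorem 4.2 follow, and $x^\infty$ is as close to $x^*$ as we wish.

The numbers $v_\pm$ stay bounded as $\alpha\to\infty$. Hence $\tan\vartheta$ can be made arbitrarily close to $\kappa$, and so to $1$. □

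## 6. Conclusion

The boundedness hypothesis in the convergence theorem for PVDTLS-$S_p$ cannot be removed, even for typical data. With many processors, exact local solutions and an exact global update can lead the iteration to infinity. For noisy collinear data satisfying the hypotheses of Theorem 4.2, the limiting probability of this event is $\vartheta/\pi$. On the divergent runs of Theorem 3.5, one sufficiently late change of sign restores convergence.

We have not shown that $\omega<1$ is necessary. Overlapping blocks, forget-me-not terms and the other synchronization rules of [3] are not covered.
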